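# Equilibrium Selection in Weakest Link Security Games on Networks under Behavioral Probability Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Weakest Link security games on connected networks, where players perceive attack probabilities through an inverse S-shaped weighting function. These games have a continuum of equilibrium attack probabilities, and the continuum is the same on every connected graph. We ask which of them survive when investments take effect with a vanishing additive error. For identical players, and under mild conditions on the error density, at most three survive. Above a cost threshold, the largest solves the first order condition of a *Total Effort* game, with the neighborhood size replaced by an *effective degree* $D$ that depends only on the graph and the error distribution.

For i.i.d. errors with full support and a log-concave hazard rate, we prove $D\le 1+\lambda$, where $\lambda$ is the largest adjacency eigenvalue. Equality holds exactly for regular graphs or Gumbel errors. For i.i.d. Gaussian, logistic or Gumbel errors, $D$ is at least one plus the average degree, with equality exactly for regular graphs. As the joint error distribution varies, the infimum of $D$ is the fractional chromatic number and the supremum is the number of nodes.

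## 1 Introduction

In an interdependent security game, the risk borne by each player depends on the investments of others. In the *Total Effort* model, a node is protected by the average investment in her neighborhood. In the *Weakest Link* model, she is protected by the smallest one (Hirshleifer, 1983; Varian, 2004).

Hota and Sundaram (2015) studied both models on networks whose players overweight small probabilities and underweight large ones. Their Total Effort results rest on the larger solution $X_d$ of
$$w'(x)=dc/L,$$
where $w$ is the weighting function, $c$ the unit cost of security, $L$ the loss from an attack, and $d$ the size of a neighborhood including its center. They bound the equilibrium risk in terms of these numbers. Their bound is largest on regular graphs for a given average degree, and smallest on stars among connected graphs. In Weakest Link games, by contrast, they find a continuum of equilibria that does not depend on which connected graph is used.

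That conclusion relies on exact ties. When all nodes invest equally, a further unit of investment buys nothing, while a unit withdrawn is felt in full. We ask whether the network remains irrelevant when the protection delivered by an investment is very slightly uncertain.

It does not. In the limit of small errors, an interior equilibrium of identical players must give every node the same probability of being the weakest in her own neighborhood. The graph and the error distribution admit exactly one such common probability, which we call $1/D$. The continuum then collapses to at most three points, and when $Dc/L>\min w'$ the largest is $X_D$. Table 1 lists what we prove about $D$.

| Errors | Effective degree $D$ |
|---|---|
| Arbitrary joint distribution | Infimum $\chi_f$ (fractional chromatic number), supremum $n$ |
| I.i.d. | Between the smallest and largest neighborhood sizes |
| I.i.d., full support, log-concave hazard rate | $D\le 1+\lambda$ |
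| I.i.d. Gaussian or logistic | $d_{\mathrm{avg}}\le D\le 1+\lambda$, both strict on irregular graphs |
| I.i.d. Gumbel | $D=1+\lambda$ |

*Table 1: Results for a connected graph on $n$ nodes and errors satisfying Assumption 2. Here $d_{\mathrm{avg}}$ is one plus the average degree.*

Measured by $X_D$, the Total Effort rankings are reversed. Under Gaussian, logistic or Gumbel errors, regular graphs are the *most* secure for their average degree. Under Gumbel errors, the star is the *least* secure tree.

The closest earlier work is by Carlsson and Ganslandt (1998), from whom we take the idea of adding errors to efforts and the term *noise-proof*. They treat symmetric games with a single common minimum and concave benefits, which corresponds to a complete graph. They show that the noise selects the maximizer of a potential. Anderson et al. (2001) reach a related conclusion for logit equilibria. We allow any connected graph and nonconcave benefits, and we use no potential.

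On networks, Harkins (2016) analyzes potential maximizers when benefits are sums of pairwise minima. Alós-Ferrer and Weidenholzer (2014) study imitation in minimum-effort games, and Leister et al. (2022) study selection by noisy information in binary coordination games. A spectral radius also characterizes Pareto efficiency in the public goods model of Elliott and Golub (2019). To our knowledge, the selection theorem for general graphs and the bounds on $D$ are new.

## 2 Probability Weighting

We use the inverse S-shape of Hota and Sundaram (2015, Assumption 1), with the regularity made explicit.

**Assumption 1.** The function $w:[0,1]\to[0,1]$ is continuous, with $w(0)=0$ and $w(1)=1$. On $(0,1)$ it is twice continuously differentiable with $w'>0$. Moreover:

1. for some $x_{\min}\in(0,1)$, $w'$ is strictly decreasing on $(0,x_{\min}]$ and strictly increasing on $[x_{\min},1)$;
2. $w'(x)\to\infty$ as $x\to0$ and as $x\to1$.

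The Prelec (1998) function $w(x)=\exp(-(-\ln x)^\alpha)$, with $0<\alpha<1$, is an example. It has $x_{\min}=1/e$ and $w'(x_{\min})=\alpha$.

Write $\kappa=c/L$. For real $d$ with $d\kappa>w'(x_{\min})$, the equation $w'(x)=d\kappa$ has two solutions $V_d<x_{\min}<X_d$. The larger one increases strictly with $d$ and tends to $1$ as $d\to\infty$.

## 3 Weakest Link Games with Noisy Investments

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes. Its adjacency matrix $A$ has largest eigenvalue $\lambda$, with positive eigenvector $v$. Node $i$ has neighbors $\mathcal N(i)$ and extended neighborhood $\bar{\mathcal N}(i)=\mathcal N(i)\cup\{i\}$, of size $d_i$. The mean of the $d_i$ is $d_{\mathrm{avg}}$.

Node $i$ has a weighting function $w_i$, a unit cost $c_i>0$ and a loss $L_i>0$, and we put $\kappa_i=c_i/L_i$. Players are *homogeneous* if these data do not depend on $i$.

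Node $i$ chooses an investment $s_i\in[0,1]$. A random vector $\xi\in\mathbb R^n$ is then drawn, and her realized protection is $[s_i+\epsilon\xi_i]$, where $[\cdot]$ is the projection onto $[0,1]$. Her true attack probability and her utility are
$$f_i^\epsilon(s)=1-\mathbb E\min_{j\in\bar{\mathcal N}(i)}[s_j+\epsilon\xi_j],\qquad u_i^\epsilon(s)=-L_iw_i(f_i^\epsilon(s))-c_is_i .$$
She still faces a lottery with two outcomes, and she weights its overall probability of loss. We call this game $\Gamma^\epsilon$. The game $\Gamma^0$ is that of Hota and Sundaram (2015). We abbreviate pure Nash equilibrium as PNE.

**Assumption 2.** The vector $\xi$ has a density that is continuous and positive on a connected open set $\Omega$ containing the origin, and zero elsewhere. Each $\xi_i$ has a density that tends to zero at $-\infty$.

The errors may be bounded or unbounded, and they may be correlated. Assumptions 1 and 2 are in force throughout, and the graph is fixed as $\epsilon\to0$.

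**Definition 1.** An attack probability $x\in[0,1]$ is *noise-proof* if there are positive $\epsilon_k\to0$ and PNEs $s^k$ of $\Gamma^{\epsilon_k}$ with $s^k\to(1-x)\mathbf 1$.

### 3.1 Equilibria without noise

Call $x\in[0,1]$ *sustainable* if
$$w_i(y)-w_i(x)\ge\kappa_i(y-x)\quad\text{for all } i \text{ and all } y\in(x,1].$$
Call it *strictly sustainable* if these inequalities are all strict. The following baseline is essentially Proposition 9 of Hota and Sundaram (2015).

**Proposition 1.** *The PNEs of $\Gamma^0$ are the profiles $(1-x)\mathbf 1$ with $x$ sustainable. If $x$ is strictly sustainable, each player's best response at this profile is unique.*

*Proof.* A node who invests more than some neighbor can save cost without changing her risk. By connectivity, all investments at a PNE are therefore equal. At $(1-x)\mathbf 1$, investing more only adds cost. Investing $1-y<1-x$ changes the utility by $c_i(y-x)-L_i(w_i(y)-w_i(x))$. ∎

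Every $x$ close enough to $1$ is sustainable, and the condition does not involve the edges of $\mathcal G$.

## 4 Pure Nash Equilibria under Vanishing Noise

### 4.1 The effective degree

For a vector of offsets $a\in\mathbb R^n$, let
$$P_i(a)=\Pr\big(a_i+\xi_i<a_j+\xi_j\ \text{ for all } j\in\mathcal N(i)\big)$$
be the probability that $i$ is a local minimum of $a+\xi$. The function $P_i$ is continuous. It depends only on the differences $a_j-a_i$ for $j\in\mathcal N(i)$, and it is nondecreasing in each of them. The global minimum is a local minimum, so $\sum_iP_i(a)\ge1$.

The next lemma is an analogue of the Collatz–Wielandt formula of nonlinear Perron–Frobenius theory (Gaubert and Gunawardena, 2004). A direct proof is in Appendix A.

**Lemma 1.** *For each $\theta\in(0,\infty)^n$ there is a unique $D(\theta)\in(0,\infty)$ such that some $a$ satisfies $P_i(a)=\theta_i/D(\theta)$ for all $i$. For every $b\in\mathbb R^n$,*
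$$\min_i\frac{P_i(b)}{\theta_i}\le\frac1{D(\theta)}\le\max_i\frac{P_i(b)}{\theta_i}.\tag{1}$$

**Definition 2.** The *effective degree* is $D=D(\mathbf 1)$. Offsets $a$ with $P_i(a)=1/D$ for all $i$ are *balanced*.

Adjacent nodes cannot both be local minima, so $D\ge2$. The effective degree does not depend on costs or weighting functions.

### 4.2 Characterization of the surviving equilibria

For $x\in(0,1)$, put $\theta_i(x)=\kappa_i/w_i'(x)$ and $\Lambda(x)=D(\theta(x))$. We say that $\Lambda$ *crosses $1$ at $x$* if $(\Lambda(x-\delta)-1)(\Lambda(x+\delta)-1)<0$ for all small $\delta>0$.

**Theorem 1.** *Consider possibly heterogeneous players.*

1. *Every limit of PNEs of $\Gamma^{\epsilon_k}$, with positive $\epsilon_k\to0$, has the form $(1-x)\mathbf 1$ with $x$ sustainable. Moreover, either $x=0$, or $0<x<1$ and $\Lambda(x)=1$.*
2. *Let $x$ be strictly sustainable, and suppose that $x=0$ or that $\Lambda$ crosses $1$ at $x$. Then for all small $\epsilon>0$ the game $\Gamma^\epsilon$ has a PNE $s^\epsilon$, with $s^\epsilon\to(1-x)\mathbf 1$ as $\epsilon\to0$.*

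The proof is in Appendix A. The utilities need not be concave, so for the second part we first solve the first order conditions and then exclude all other deviations.

For homogeneous players the characterization is explicit. Let $\kappa^*=\min_{0<y\le1}w(y)/y$.

**Theorem 2.** *Suppose that the players are homogeneous.*

1. *If $D\kappa>w'(x_{\min})$, then $X_D$ is noise-proof. The only other candidates are $0$ and $V_D$. Each is noise-proof if it is strictly sustainable, and fails to be if it is not sustainable.*
2. *If $D\kappa\le w'(x_{\min})$, then $0$ is noise-proof. No other value is, except possibly $x_{\min}$ in the case of equality.*
3. *If $\kappa<\kappa^*$, then $0$ is noise-proof. If $\kappa>\kappa^*$, then $X_D$ is the only noise-proof value.*

*Proof.* By definition $D(t\theta)=tD(\theta)$ for $t>0$, so $\Lambda(x)=D\kappa/w'(x)$.

In the first case, $\Lambda$ equals $1$ only at $V_D$ and $X_D$, and it crosses $1$ at both. Since $w'\ge D\kappa>\kappa$ on $[X_D,1)$, the value $X_D$ is strictly sustainable. In the second case, $w'>\kappa$ everywhere, so $0$ is strictly sustainable. Theorem 1 gives both statements.

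If $\kappa<\kappa^*$, then $0$ is strictly sustainable. Suppose $\kappa>\kappa^*$. The mean value theorem gives $\kappa^*\ge w'(x_{\min})$, so the first case applies. Choose $z$ with $w(z)-\kappa z<0$, which shows that $0$ is not sustainable. The function $w(y)-\kappa y$ is positive on $(0,V_D]$, because $w'>\kappa$ there. Hence $z>V_D$, and $V_D$ is not sustainable either. ∎

**Remark 1.** Probability weighting is what keeps investment positive when $D$ is large. Suppose instead that $w(x)=x$. At a PNE with all $s_i>0$, the marginal utility (5) in Appendix A gives $P_i(s/\epsilon)\ge\kappa$ for all $i$. Then $D\kappa\le1$ by (1). So for $D\kappa>1$, only zero investment can survive without weighting.

## 5 Effects of Network Structure

In this section the players are homogeneous and the errors are i.i.d., with distribution function $F$ and density $g$. When $D\kappa>w'(x_{\min})$, the largest noise-proof attack probability is $X_D$. Ranking networks by this worst case therefore amounts to ranking their effective degrees. A common shift or positive rescaling of the errors leaves $D$ unchanged.

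**Proposition 2.** *For i.i.d. errors:*

1. *$\min_i d_i\le D\le\max_i d_i$;*
2. *the effective degree of a connected subgraph with at least two nodes is at most that of $\mathcal G$;*
3. *if the errors are unbounded below, the effective degree of the star with $m$ leaves tends to infinity with $m$.*

*Proof.* By symmetry $P_i(0)=1/d_i$, so (1) gives the first claim. For the second, restrict balanced offsets of $\mathcal G$ to the subgraph. Each of its nodes is then a local minimum with probability at least $1/D$, and (1) applies.

For the third, give the center offset $0$ and the leaves offset $t$. The center is a local minimum with probability $\mathbb E(1-F(\xi_1-t))^m$, which tends to zero. Each leaf is one with probability $\Pr(\xi_1-\xi_2>t)$. By (1), $\limsup_m 1/D\le\Pr(\xi_1-\xi_2>t)$ for every $t$. ∎

Thus, for a fixed error distribution that is unbounded below, $X_D$ stays away from $1$ on a family of graphs exactly when their maximum degrees are bounded.

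### 5.1 A spectral upper bound

Suppose $g>0$ on $\mathbb R$. Let $h=g/(1-F)$ be the hazard rate, and let $H(t)=\int_{-\infty}^th=-\ln(1-F(t))$. Conditioning on $\xi_i$ gives
$$P_i(a)=\int_{\mathbb R}h(t)\exp\Big(-H(t)-\sum_{j\in\mathcal N(i)}H(t+a_i-a_j)\Big)dt.\tag{2}$$

The errors are *Gumbel* if $H(t)=e^t$, up to location and scale. This is the extreme value law for minima. For $H(t)=e^t$, (2) reduces to the logit formula (McFadden, 1974),
$$P_i(a)=\frac{e^{-a_i}}{\sum_{j\in\bar{\mathcal N}(i)}e^{-a_j}}.$$
The offsets $a_i=-\ln v_i$ are therefore balanced, and $D=1+\lambda$. In the same way, $D(\theta)$ is the spectral radius of $\operatorname{diag}(\theta)(A+I)$, which makes Theorem 1 explicit for heterogeneous players.

We now show that the Gumbel law is extremal. We use the theorem of Prékopa (1973): integrating a jointly log-concave function over some of its variables gives a log-concave function of the others.

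**Theorem 3.** *Suppose that the errors are i.i.d. with a hazard rate that is positive and log-concave on $\mathbb R$. Then $D\le1+\lambda$. Equality holds if and only if $\mathcal G$ is regular or the errors are Gumbel.*

*Proof.* A log-concave function that decreases somewhere is integrable at $+\infty$. Since $H(\infty)=\infty$, the function $h$ is nondecreasing and $H$ is convex. By Prékopa's theorem, $H$ is also log-concave. Hence $H(t+\delta)/H(t)$ is nonincreasing in $t$ for every $\delta\ge0$.

Put $\rho=1+\lambda$, and let $Y$ have the log-concave density $\rho he^{-\rho H}$. Then $H(Y)$ is exponential with mean $1/\rho$. Define
$$\psi(\delta)=\rho\,\mathbb EH(Y+\delta).$$
This is finite, because $H(t+\delta)\le H(\delta)+H(t)H(\delta)/H(0)$ for $\delta\ge0$. The function $\psi$ is strictly increasing, satisfies $\psi(0)=1$, and is log-concave by Prékopa's theorem. A supporting line of $\ln\psi$ at $0$ gives $k>0$ with $\psi(\delta)\le e^{k\delta}$ for all $\delta$.

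Take $a_i=-k^{-1}\ln v_i$. Then $\sum_{j\in\mathcal N(i)}\psi(a_i-a_j)\le\sum_{j\in\mathcal N(i)}v_j/v_i=\lambda$. By (2) and Jensen's inequality,
$$\begin{aligned}\rho P_i(a)&=\mathbb E\exp\Big(\lambda H(Y)-\sum_{j\in\mathcal N(i)}H(Y+a_i-a_j)\Big)\\&\ge\exp\Big(\frac1\rho\Big(\lambda-\sum_{j\in\mathcal N(i)}\psi(a_i-a_j)\Big)\Big)\ge1.\end{aligned}\tag{3}$$
Now (1) gives $D\le\rho$.

Equality holds for Gumbel errors by the logit formula, and for regular graphs by Proposition 2. Conversely, suppose that $D=\rho$ and that $\mathcal G$ is irregular. Let $b$ be balanced, and let $i$ maximize $a_i-b_i$. By (2), $P_i(a)\le P_i(b)=1/\rho$, and this is strict unless all neighbors of $i$ are also maximizers. By (3) and connectivity, $a-b$ is constant. So (3) holds with equality at every node.

The vector $a$ is not constant, since $\mathcal G$ is irregular. Choose $i$ with maximal $a_i$ and with a neighbor of smaller offset. Put $\delta_j=a_i-a_j\ge0$. Equality in Jensen's inequality makes $\lambda H(t)-\sum_{j\in\mathcal N(i)}H(t+\delta_j)$ constant in $t$. Letting $t\to-\infty$ shows that the constant is zero.

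The nonincreasing ratios $H(t+\delta_j)/H(t)$ thus have a constant sum, so each is constant. Some $\delta_j$ is positive, so the monotone function $(\ln H)'$ is periodic, and hence constant. The errors are therefore Gumbel. ∎

Logistic errors satisfy the hypothesis, since $h=F$. So do Gaussian errors (see Appendix B).

### 5.2 Regular graphs are the most secure for their average degree

For real $d\ge2$, define $\mu(d)=d^2\int_{\mathbb R}h^2e^{-dH}\,dt$. The next lemma is proved in Appendix B.

**Lemma 2.** *For Gaussian, logistic or Gumbel errors, and distinct reals $d,d'\ge2$,*
$$\frac{d\ln(d/d')}{\mu(d)}>\frac{d-d'}{\mu(d')}.$$

**Theorem 4.** *For i.i.d. Gaussian, logistic or Gumbel errors, $D\ge d_{\mathrm{avg}}$. Equality holds if and only if $\mathcal G$ is regular.*

*Proof.* The integrand in (2) is jointly log-concave in $(t,a)$, so $\ln P_i$ is concave. The density $g$ is bounded and continuous, so we may differentiate under the integral. At $a=0$ this gives $P_i=1/d_i$ and $\partial P_i/\partial a_j=\mu(d_i)/d_i^2$ for $j\in\mathcal N(i)$.

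A concave function lies below its tangent plane. At balanced offsets $a$, we therefore have
$$\ln\frac{d_i}{D}\le\frac{\mu(d_i)}{d_i}\sum_{j\in\mathcal N(i)}(a_j-a_i).$$
Multiply by $d_i/\mu(d_i)$ and sum over $i$. The two contributions of each edge cancel on the right. With Lemma 2, we obtain
$$\frac{\sum_i(d_i-D)}{\mu(D)}\le\sum_i\frac{d_i\ln(d_i/D)}{\mu(d_i)}\le0.\tag{4}$$
The first inequality is strict unless $d_i=D$ for all $i$. Regular graphs give equality by Proposition 2. ∎

**Remark 2.** Theorem 4 fails for some log-concave densities. Take errors uniform on an interval of length one, on the graph $K_{9,300}$. Give the nine high-degree nodes offset $0$ and the others offset $0.055$. The former are local minima with probability at least $0.055$. The latter are local minima with probability $0.945^{10}/10>0.055$. So $D<18.2$, while $d_{\mathrm{avg}}>18.4$.

**Corollary 1.** *Let the players be homogeneous with $2\kappa>w'(x_{\min})$, and let the errors be i.i.d. Gaussian, logistic or Gumbel. The largest noise-proof attack probability satisfies*
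$$X_{d_{\mathrm{avg}}}\le X_D\le X_{1+\lambda},$$
*with equality on the left exactly for regular graphs. For Gumbel errors and fixed $n$, the path minimizes $X_D$ among connected graphs, and the star maximizes it among trees.*

*Proof.* Combine Theorems 2–4. The last sentence uses the facts that the path minimizes $\lambda$ among connected graphs on $n$ nodes and that the star maximizes it among trees (Collatz and Sinogowitz, 1957; Lovász and Pelikán, 1973). ∎

The lower bound $X_{d_{\mathrm{avg}}}$ is the same number that appears as the *upper* bound for Total Effort games in Hota and Sundaram (2015, Theorem 2).

## 6 Comparative Statics in Error Distributions

By Proposition 2 and Theorem 3, all i.i.d. error distributions give the same $D$ if and only if the graph is regular. We now determine how far $D$ can move when errors may be correlated and differently distributed.

The fractional chromatic number $\chi_f$ is the least $k$ such that some random independent set contains each node with probability at least $1/k$. We use the familiar observation that the local minima of a random ordering form an independent set, as in the probabilistic proof of Turán's theorem (Alon and Spencer, 2016).

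**Theorem 5.** *Every error distribution satisfying Assumption 2 has $\chi_f\le D\le n$. Every number strictly between $\chi_f$ and $n$ is the effective degree of some finite mixture of Gaussian distributions. In particular, $D$ is independent of the joint error distribution if and only if $\mathcal G$ is complete.*

*Proof.* At balanced offsets, the local minima form a nonempty independent set that contains each node with probability $1/D$. This gives both bounds.

Let $r$ be the vector of ranks in a random ordering of the nodes. Put $\xi=r+\eta Z$, where $Z$ is an independent standard Gaussian vector. As $\eta\to0$, $P_i(0)$ tends to the probability that $i$ precedes all her neighbors. We use two random orderings.

- Draw an independent set from a distribution attaining $\chi_f$, and list its nodes first. Each limit is at least $1/\chi_f$, so $D\to\chi_f$ by (1).
- List the nodes in breadth-first order from a uniformly random root. Only the root precedes all her neighbors. Each limit is $1/n$, so $D\to n$.

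Fix a small $\eta$ and mix the two error distributions with weights $t$ and $1-t$. Changing $t$ to $t'$ changes every $P_i(a)$ by at most $|t-t'|$. By (1), it changes $1/D$ by at most the same amount. So all intermediate values occur. Finally, $\chi_f=n$ exactly for complete graphs. ∎

## 7 Numerical Example

**Example 1.** Take homogeneous Prelec players with $\kappa=0.3$ and $\alpha\in\{0.4,0.8\}$. Since $\kappa<\alpha$, every $x\in[0,1]$ is strictly sustainable. Without noise, every attack probability is thus an equilibrium outcome on every connected graph.

Now add i.i.d. Gumbel errors, and compare the cycle and the star on 17 nodes. By Theorem 2, exactly three values survive in each case.

| Graph | $D$ | Noise-proof values, $\alpha=0.4$ | Noise-proof values, $\alpha=0.8$ |
|---|---|---|---|
| Cycle | 3 | $0,\ 0.048,\ 0.8588$ | $0,\ 0.137,\ 0.6912$ |
| Star | 5 | $0,\ 0.021,\ 0.9325$ | $0,\ 0.022,\ 0.9643$ |

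The largest values are those that Hota and Sundaram (2015, Example 2) computed for Total Effort games on 2-regular and 4-regular graphs. The star has fewer edges than the cycle, yet it behaves like a 4-regular graph. Moving from $\alpha=0.8$ to $\alpha=0.4$ raises the worst surviving risk on the cycle and lowers it on the star.

## 8 Discussion and Conclusion

The network is irrelevant in Weakest Link games only when investments are exact. For homogeneous players, vanishing errors leave at most three attack probabilities, and the graph affects the interior ones through its effective degree. For i.i.d. Gaussian errors this number lies between $d_{\mathrm{avg}}$ and $1+\lambda$, and for i.i.d. Gumbel errors it equals $1+\lambda$.

Our results concern pure equilibria on a fixed graph. They leave undecided the borderline cases where a candidate is sustainable but not strictly so, or where $\Lambda$ reaches $1$ without crossing it. We also do not know whether the path and the star remain exactly extremal under Gaussian errors.

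## A Proofs Pertaining to Equilibrium Selection

We write $\Pi_J$ for the projection onto an interval $J$, and $\bar M$ for the mean of the coordinates of a vector $M$.

**Lemma 3.** *Let $R>0$, $a\in[0,R]^n$ and $M\in\mathbb R^n$ satisfy $a_i=\Pi_{[0,R]}(a_i+M_i-\bar M)$ for all $i$. Suppose that $M_i<\bar M$ whenever $i$ has a neighbor $j$ with $a_i-a_j\ge R/n$. Then all $M_i$ are equal.*

*Proof.* If $M_i>\bar M$ then $a_i=R$, and if $M_i<\bar M$ then $a_i=0$. If the $M_i$ are not all equal, both cases occur. A path from a node with offset $R$ to a node with offset $0$ contains an edge with $a_i-a_j\ge R/n$. The hypothesis then gives $a_i=0$, which is impossible. ∎

**Proof of Lemma 1.** Put $M_i(a)=P_i(a)/\theta_i$. Then $\bar M(a)\ge1/(n\max_j\theta_j)$. If $i$ has a neighbor $j$ with $a_i-a_j\ge R/n$, then
$$M_i(a)\le\Pr(\xi_j-\xi_i>R/n)/\theta_i .$$
Choose $R$ so that the right side is below $1/(2n\max_j\theta_j)$ for all adjacent $i,j$.

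By Brouwer's theorem, the map $a_i\mapsto\Pi_{[0,R]}(a_i+M_i(a)-\bar M(a))$ has a fixed point $a$ in $[0,R]^n$. By Lemma 3, the $M_i(a)$ have a common positive value, which we call $1/D(\theta)$.

Given $b$, a node $i$ minimizing $a_i-b_i$ has $P_i(b)\le P_i(a)$. A node maximizing it has $P_i(b)\ge P_i(a)$. This proves (1), and (1) implies uniqueness. ∎

**Proof of Theorem 1.** We begin with three observations.

First, $|f_i^\epsilon-f_i^0|\le\mathbb E\min(1,\epsilon\|\xi\|_\infty)\to0$. So the utilities converge uniformly to those of $\Gamma^0$. Consequently, limits of best responses to convergent profiles are best responses in $\Gamma^0$.

Second, let $\epsilon>0$. Since $\Omega$ contains a neighborhood of the origin, $0<f_i^\epsilon(s)<1$ at every profile. Ties have probability zero, so dominated convergence gives
$$\frac1{L_i}\frac{\partial u_i^\epsilon}{\partial s_i}=w_i'(f_i^\epsilon(s))\,Q_i^\epsilon(s)-\kappa_i,\tag{5}$$
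where
$$Q_i^\epsilon(s)=\Pr\big(0<s_i+\epsilon\xi_i<1,\ \ s_i+\epsilon\xi_i<s_j+\epsilon\xi_j\text{ for all }j\in\mathcal N(i)\big).$$
The function $Q_i^\epsilon$ is continuous.

Third, $Q_i^\epsilon(s)\le P_i(s/\epsilon)$. The difference tends to zero as $\epsilon\to0$, uniformly while $s_i$ stays in a compact subset of $(0,1)$.

*Part 1.* Let $s^k$ be a convergent sequence of PNEs. By the first observation and Proposition 1, its limit is $(1-x)\mathbf 1$ with $x$ sustainable.

Suppose $x=1$. For large $k$, all $s_i^k\le1/2$, so (5) is nonpositive. Since $w_i'(f_i^{\epsilon_k}(s^k))\to\infty$, every $Q_i^{\epsilon_k}(s^k)$ tends to zero. But, considering the global minimum,
$$\sum_iQ_i^{\epsilon_k}(s^k)\ge\Pr\big(0<\xi_j<1/(2\epsilon_k)\text{ for all }j\big).$$
The right side has a positive limit, a contradiction.

If $0<x<1$, then (5) vanishes for large $k$. Hence $P_i(s^k/\epsilon_k)\to\theta_i(x)$ for all $i$, and (1) gives $\Lambda(x)=1$.

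*Part 2, for $x=0$.* We show that $\mathbf 1$ is a PNE for all small $\epsilon$. Otherwise, along a sequence $\epsilon\to0$, a fixed player $i$ has a best response $t^\epsilon<1$ to it. Strict sustainability forces $t^\epsilon\to1$, so (5) eventually vanishes at the deviated profile. At that profile $f_i^\epsilon\to0$, and so $w_i'(f_i^\epsilon)\to\infty$. Once $t^\epsilon\ge1/2$, we also have
$$Q_i^\epsilon\ge\Pr\big(-1/(2\epsilon)<\xi_i<0<\xi_j\text{ for all }j\in\mathcal N(i)\big),$$
which has a positive limit. Thus (5) tends to infinity, a contradiction.

*Part 2, for $0<x<1$. Step 1: solving the first order conditions.* Fix a small $\delta>0$ and let $J=[x-\delta,x+\delta]\subset(0,1)$. Choose $R$ as in the proof of Lemma 1, simultaneously for all $\theta(y)$ with $y\in J$. The same $R$ serves for smaller $\delta$.

For $(y,a)\in J\times[0,R]^n$ and small $\epsilon$, put $s=(1-y)\mathbf 1+\epsilon a$ and
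$$M_i^\epsilon(y,a)=w_i'(f_i^\epsilon(s))\,Q_i^\epsilon(s)/\kappa_i .$$
These continuous functions converge uniformly to $P_i(a)/\theta_i(y)$. Our choice of $R$ leaves a positive margin, so for small $\epsilon$ they satisfy the second hypothesis of Lemma 3.

Let $\sigma\in\{-1,1\}$ be the sign of $1/\Lambda(x-\delta)-1$. Brouwer's theorem gives a fixed point of the map
$$y\mapsto\Pi_J\big(y+\sigma(\bar M^\epsilon-1)\big),\qquad a_i\mapsto\Pi_{[0,R]}\big(a_i+M_i^\epsilon-\bar M^\epsilon\big).$$
By Lemma 3, all $M_i^\epsilon$ are equal there. By (1), their common value is $1/\Lambda(y)+o(1)$.

Since $\Lambda$ crosses $1$ at $x$, for small $\epsilon$ the first map would move $y$ strictly inward if $y$ were an endpoint of $J$. So $y$ is interior, and every $M_i^\epsilon$ equals $1$.

Letting $\delta$ tend to zero slowly with $\epsilon$, we obtain profiles
$$s^\epsilon=(1-y^\epsilon)\mathbf 1+\epsilon a^\epsilon,\qquad y^\epsilon\to x,\qquad a^\epsilon\in[0,R]^n,$$
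at which (5) vanishes for every player.

*Step 2: excluding deviations.* Suppose that, along a sequence $\epsilon\to0$, a fixed player $i$ has a best response $t^\epsilon\ne s_i^\epsilon$. Pass to a subsequence with $a^\epsilon\to a$. Then $P_j(a)=\theta_j(x)>0$ for every $j$. Adjacent nodes cannot both be local minima, so $0<P_i(a)<1$.

Strict sustainability gives $t^\epsilon\to1-x$, so (5) vanishes at $t^\epsilon$ as well. Write $t_1<t_2$ for the two numbers $t^\epsilon$ and $s_i^\epsilon$, and put $\tau=(t_2-t_1)/\epsilon$. Write $Q(t)$ for $Q_i^\epsilon$ when $i$ invests $t$ and the others follow $s^\epsilon$.

At both $t_1$ and $t_2$ we have $Q=\theta_i(f_i^\epsilon)$. The function $\theta_i$ is Lipschitz near $x$, and $f_i^\epsilon$ is 1-Lipschitz in $s_i$. Since $t_2-t_1=\epsilon\tau$ tends to zero,
$$|Q(t_1)-Q(t_2)|=O(t_2-t_1)=o(\min(1,\tau)).\tag{6}$$

We contradict (6) by a direct estimate. Put
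$$Z_a(\xi)=\min_{j\in\mathcal N(i)}(a_j+\xi_j)-a_i-\xi_i .$$
Then $Q(t)$ is the probability of the event
$$E(t)=\{0<t+\epsilon\xi_i<1,\ \ Z_{a^\epsilon}(\xi)>(t-s_i^\epsilon)/\epsilon\}.$$
Since $0<P_i(a)<1$ and $\Omega$ is connected, $Z_a(\xi^0)=0$ for some $\xi^0\in\Omega$. Choose $\eta>0$ so that the box
$$B=\{|\xi_i-\xi_i^0|\le3\eta,\ \ |\xi_j-\xi_j^0|\le\eta\text{ for }j\ne i\}$$
lies in $\Omega$. Let $\beta>0$ be a lower bound for the density on $B$.

For small $\epsilon$, the constraint $0<t+\epsilon\xi_i<1$ holds throughout $B$ for both $t_1$ and $t_2$. Within $B$, the event $E(t_1)\setminus E(t_2)$ then says that $Z_{a^\epsilon}$ lies in an interval of length $\tau$ with one endpoint at $0$.

Fix the coordinates $\xi_j$, $j\ne i$, in $B$. As a function of $\xi_i$, $Z_{a^\epsilon}$ has slope $-1$, and for small $\epsilon$ it vanishes within $2\eta$ of $\xi_i^0$. Therefore
$$\Pr\big(E(t_1)\setminus E(t_2)\big)\ge\beta(2\eta)^{n-1}\min(\eta,\tau).$$

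In the other direction, $E(t_2)\setminus E(t_1)\subseteq\{-t_2/\epsilon<\xi_i\le-t_1/\epsilon\}$. This event has probability $o(1)$. It also has probability $o(\tau)$, because the density of $\xi_i$ vanishes at $-\infty$.

Hence $Q(t_1)-Q(t_2)$ is at least a positive constant times $\min(1,\tau)$, contradicting (6). So $s^\epsilon$ is a PNE for all small $\epsilon$. ∎

## B Proofs Pertaining to the Average Degree Bound

**Proof of Lemma 2.** Rescaling the errors multiplies $\mu$ by a constant, so we use the standard form of each law. We first show that
$$\mu(e^ud)\le(1+u/2)\,\mu(d)\qquad\text{for all }d\ge2,\ u\ge0.\tag{7}$$

*Gumbel errors.* Direct integration gives $\mu\equiv1$.

*Logistic errors.* Here $\mu(d)=d^2\int_0^1p(1-p)^{d-1}dp=d/(d+1)\ge2/3$. The derivative of $\mu$ with respect to $\ln d$ is $d/(d+1)^2<1/3$. This gives (7).

*Gaussian errors.* Put $K=h'/h$. The standard formulas for a truncated normal variable give
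$$K(t)=h(t)-t=\mathbb E(\xi_1-t\mid\xi_1>t)>0,$$
$$K'(t)=h(t)K(t)-1=-\operatorname{Var}(\xi_1\mid\xi_1>t)<0 .$$
In particular, $h$ is log-concave. Integrating $h(r)\le h(t)e^{K(t)(r-t)}$ over $r\le t$ gives $H\le h/K$.

Let $\omega=-K'/K=1/K-h$, which is positive. Then
$$\omega'=\omega\,(K+1/K)-1\ge2\omega-1 .$$
If $\omega$ exceeded $1/2$ at some point, it would grow exponentially from there on. But $\omega\le1/K$, and the expansion $h(t)=t+1/t+O(t^{-3})$ gives $1/K=O(t)$ as $t\to\infty$. Hence $\omega\le1/2$ everywhere, and
$$0<-K'H/h\le1/2.\tag{8}$$

Let $T$ be exponential with mean one, and put $Y_d=H^{-1}(T/d)$. This variable has density $d\,he^{-dH}$. Integration by parts gives
$$\mu(d)=d\int_{\mathbb R} h'e^{-dH}\,dt=\mathbb EK(Y_d).$$
For fixed $T$, the derivative of $K(Y_d)$ with respect to $\ln d$ is $-K'H/h$ evaluated at $Y_d$. By (8), $\mu$ is increasing and $\mu(e^ud)\le\mu(d)+u/2$. Since $\mu(d)\ge\mu(2)=4\int g^2=2/\sqrt\pi>1$, (7) follows.

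It remains to deduce the lemma from (7). If $d=e^ud'$ with $u>0$, then
$$\frac{d\ln(d/d')}{\mu(d)}\ge\frac d{\mu(d')}\cdot\frac u{1+u/2}>\frac{d(1-e^{-u})}{\mu(d')}=\frac{d-d'}{\mu(d')}.$$
The strict inequality is equivalent to $u/2>\tanh(u/2)$. If instead $d'=e^ud$ with $u>0$, then
$$\frac{d\ln(d/d')}{\mu(d)}\ge-\frac{d\,(u+u^2/2)}{\mu(d')}>-\frac{d(e^u-1)}{\mu(d')}=\frac{d-d'}{\mu(d')}.$$
This proves the lemma. ∎
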